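\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cex}{Counterexample}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Bounding the Error of Randomized Projection onto the Positive
Semidefinite Cone Using Pythagoras' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the expected error bounds of Jones and
Anderson for their two randomized algorithms for projecting onto the
Positive Semidefinite (PSD) cone. The original analysis treats the
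algorithms separately and, in the spectral norm, relies on Kato's
logarithmic inequality for the matrix absolute value. We treat both
algorithms at once, and replace Kato's inequality by Pythagoras' theorem
applied at a single eigenvector. The Frobenius norm bounds are recovered
exactly. In the spectral norm, the factor $1+\sqrt n$ and the logarithmic
factor are both replaced by $3/2$. We also show that the original
logarithmic bound omits a sign condition, without which it can be false,
and we derive its corrected form.
\end{abstract}

\section{Introduction}

Replacing a symmetric matrix $X$ by the nearest Positive Semidefinite
(PSD) matrix, $X_+$, is a basic step in the repair of correlation
matrices~\cite{higham} and in first-order methods for semidefinite
programming~\cite{scs}. Doing so by a full eigen-decomposition takes
$\mathcal{O}(n^3)$ operations. Jones and Anderson~\cite{JA} proposed two
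algorithms that approximate $X_+$ in $\mathcal{O}(kn^2)$ operations, where
$k$ is a target rank. Each compresses $X$ to a subspace found by the
randomized range finder of~\cite{HMT} and then projects the compression.
The \emph{vanilla} algorithm samples the range of $X$, while the
\emph{scaled} algorithm samples the range of a shift of $X$.

The main result of~\cite{JA} bounds the expected error in the Frobenius
and spectral norms. It appears there as Corollary~1 (vanilla) and
Proposition~2 (scaled). The residual of the range finder was already
bounded in~\cite{HMT}, so the task is to control the projection error by
that residual. The difficulty lies in the spectral norm, in which
$X\mapsto X_+$ has no dimension-free Lipschitz constant. The proof
in~\cite{JA}, the only one we know of, first bounds $X_+-Y_+$ for
arbitrary $X$ and $Y$ using inequalities of Araki~\cite{araki} and
Kato~\cite{kato}. For each algorithm it then identifies a suitable $Y$
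through matrix square root identities, bounds the norm of $Y$, and moves
an expectation past Kato's logarithm.

Our proof needs no spectral norm perturbation theorem. We observe that
$Xu$ and $|X|u$ have the same length, and that for $u$ in the sampled
subspace both vectors lie almost inside that subspace. It follows in a few
lines that compression almost commutes with the absolute value. The result
is Proposition~\ref{prop:main}, which holds for every subspace and every
nonnegative shift, and is proved from the spectral theorem alone. The only
other ingredient is the range finder bound that~\cite{JA} also quotes.

Several parts of the argument have precedents. Our Frobenius norm proof is
a condensed form of the one in~\cite{JA}, and its auxiliary block diagonal
matrix is a device of Goulart, Nakatsukasa and
Rontsis~\cite[Theorem~2.1]{GNR}. The work of~\cite[Section~2.2]{GNR} also
splits spectral norms by block rows, and conjectures a spectral norm bound
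in terms of the Rayleigh--Ritz residual. That residual can be much smaller
than ours, and we do not address the conjecture. Separating the error
inside a subspace from the error outside it is used for general matrix
functions, in the Frobenius norm, in~\cite[Theorem~3.1]{PCM}. Functions of
compressions are studied in~\cite[Theorem~2.10]{sobolev}, where the bounds
for non-smooth functions involve a fractional power of the off-diagonal
block. Finally, our eigenvector step is a standard proof of the classical
inequality $\|S-T\|_\infty^2\le\|S^2-T^2\|_\infty$ for PSD matrices
(see~\cite[Section~X.1]{bhatia} for this inequality and~\cite{PS} for its
trace analogue). The contribution here is to combine these tools into the
dimension-free Ineq.~\eqref{ineq:det spec}.

\section{Notation}

We write $\Sym_n$ for the real symmetric $n\times n$ matrices, and
$M\preceq N$ when $N-M$ is PSD. Eigenvalues $\lambda_i(\cdot)$ and
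singular values $\sigma_i(\cdot)$ are listed in decreasing order. As
in~\cite{JA}, $\|\cdot\|_2$ is the Frobenius norm (the Euclidean norm for
vectors) and $\|\cdot\|_\infty$ is the spectral norm. A statement about
$\|\cdot\|$ holds for each of these two norms. Functions of $M\in\Sym_n$
act on its eigenvalues. In particular, $M_+$, $M_-$ and $|M|$ correspond
to $\max\{t,0\}$, $\max\{-t,0\}$ and $|t|$, so that $M=M_+-M_-$,
$M_+M_-=0$ and $M_+=\frac12(M+|M|)$. Given $Q$ with $Q^\top Q=I$, we set
$P:=QQ^\top$ and $P^\perp:=I-P$. A standard Gaussian matrix has
independent $\mathcal N(0,1)$ entries, and $G^\dagger$ is the
pseudoinverse of $G$.

\section{Approximately Projecting onto the PSD Cone}

Both algorithms of~\cite{JA} are instances of Alg.~\ref{alg}. The vanilla
algorithm is the case $\alpha=0$. The scaled algorithm takes
$\alpha=|\lambda_n(X)|>0$ and samples $B:=(X+\alpha I)/\alpha$, which
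gives the same subspace as sampling $X+\alpha I$. It returns
$\alpha Q(Q^\top BQ-I)_+Q^\top$, which is the output of Alg.~\ref{alg}
because $\alpha(Q^\top BQ-I)=Q^\top XQ$.

\begin{algorithm}
\caption{Randomized PSD Projection with a Shift~\cite{JA}}\label{alg}
\textbf{Input:} $X\in\Sym_n$, shift $\alpha\ge0$, and integers $k,l\ge2$
and $q\ge0$ with $k+l\le n$.\\
\textbf{Output:} A PSD approximation $\hat X_+$ of $X_+$.
\begin{algorithmic}[1]
\State $C=X+\alpha I$
\State Draw a standard Gaussian $\Omega\in\R^{n\times(k+l)}$
\State Factor $C^{2q+1}\Omega=QR$ with $Q\in\R^{n\times(k+l)}$ and
$Q^\top Q=I$
\State $\hat X_+=Q(Q^\top XQ)_+Q^\top$
\end{algorithmic}
\end{algorithm}

\subsection{Low-Rank PSD Projection from a Fixed Subspace}

We first bound the error for an arbitrary $Q$. In both norms we use the
following form of Pythagoras' theorem.

\begin{lem}\label{lem:block}
Consider $M\in\Sym_n$ and $Q\in\R^{n\times d}$ with $Q^\top Q=I$. Then
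\begin{align*}
\|M\|^2\le\|Q^\top MQ\|^2+2\|P^\perp M\|^2.
\end{align*}
\end{lem}
\begin{proof}
For any $N\in\R^{n\times n}$, taking the trace or the largest eigenvalue
in $N^\top N=N^\top PN+N^\top P^\perp N$ gives
$\|N\|^2\le\|PN\|^2+\|P^\perp N\|^2$. Apply this to $N=M$ and then to
$N=MP=(PM)^\top$, noting that $\|PMP\|=\|Q^\top MQ\|$ and
$\|P^\perp MP\|\le\|P^\perp M\|$.
\end{proof}

\begin{prop}[Residual bounds]\label{prop:main}
Consider $X\in\Sym_n$, $\alpha\ge0$ and $Q\in\R^{n\times d}$ with
$Q^\top Q=I$. Let $C:=X+\alpha I$, $A:=Q^\top XQ$ and
$\hat X_+:=QA_+Q^\top$. Then
\begin{align}
\|X_+-\hat X_+\|_2&\le\sqrt2\,\|P^\perp C\|_2,\label{ineq:det frob}\\
\|X_+-\hat X_+\|_\infty&\le\tfrac32\,\|P^\perp C\|_\infty.
\label{ineq:det spec}
\end{align}
\end{prop}
\begin{proof}
\textbf{Part One (Frobenius norm):} Let $Y:=QAQ^\top-\alpha P^\perp$. In
an orthonormal basis extending the columns of $Q$ this matrix is
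$\diag(A,-\alpha I)$, so $Y_+=\hat X_+$. Expanding the square of
$X-Y=(X_+-Y_+)-(X_--Y_-)$ gives
\begin{align*}
\|X-Y\|_2^2=\|X_+-Y_+\|_2^2+\|X_--Y_-\|_2^2+2\Tr(X_+Y_-+Y_+X_-).
\end{align*}
A product of two PSD matrices has nonnegative trace, so
$\|X_+-\hat X_+\|_2\le\|X-Y\|_2$. Since $Q^\top(X-Y)Q=0$ and
$P^\perp(X-Y)=P^\perp C$, Lemma~\ref{lem:block} yields
Ineq.~\eqref{ineq:det frob}.

\textbf{Part Two (spectral norm):} Let $r:=\|P^\perp C\|_\infty$. If
$|f(t)|\le|t+\alpha|$ for all $t$, then $f(X)^2\preceq C^2$ and hence
$\|P^\perp f(X)\|_\infty\le r$. As $\alpha\ge0$, this applies to
$\max\{t,0\}$, $t+\alpha$ and $|t|-\alpha$. Using $P^\perp Q=0$ we get
\begin{align}\label{ineq:outside}
\|P^\perp X_+\|_\infty\le r,\qquad
\|P^\perp XQ\|_\infty\le r,\qquad
\|P^\perp|X|Q\|_\infty\le r.
\end{align}
The error $\Delta:=X_+-\hat X_+$ satisfies $P^\perp\Delta=P^\perp X_+$ and
\begin{align*}
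Q^\top\Delta Q=\tfrac12(S-T),\qquad\text{where }S:=Q^\top|X|Q
\text{ and }T:=|A|.
\end{align*}
Let $v$ be a unit eigenvector of $S-T$ whose eigenvalue $\mu$ has
$|\mu|=\|S-T\|_\infty$. Since $S$ and $T$ are PSD,
$|\mu|=|v^\top(S-T)v|\le v^\top(S+T)v$. Therefore
\begin{align*}
\mu^2\le\big|v^\top(S-T)(S+T)v\big|=\big|\,\|Sv\|_2^2-\|Tv\|_2^2\,\big|.
\end{align*}
Put $u:=Qv$, so that $\|Sv\|_2=\|P|X|u\|_2$ and
$\|Tv\|_2=\|Av\|_2=\|PXu\|_2$. The vectors $|X|u$ and $Xu$ have the same
length, so by Pythagoras' theorem
\begin{align*}
\|Sv\|_2^2-\|Tv\|_2^2=\|P^\perp Xu\|_2^2-\|P^\perp|X|u\|_2^2.
\end{align*}
By Ineq.~\eqref{ineq:outside} the right hand side is a difference of two
numbers in $[0,r^2]$. Hence $|\mu|\le r$, and Lemma~\ref{lem:block} gives
$\|\Delta\|_\infty^2\le\frac14r^2+2r^2=\frac94r^2$.
\end{proof}

\subsection{Vanilla and Scaled Randomized PSD Projection}

We now take expectations over $\Omega$. With $C=X+\alpha I$, define
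\begin{align}
\eps_1&:=\bigg(\Big(1+\frac{k}{l-1}\Big)\sum_{j>k}\sigma_j(C)^2
\bigg)^{1/2},\label{eps1}\\
\eps_2&:=\bigg(1+\sqrt{\frac{k}{l-1}}+\frac{e\sqrt{k+l}}{l}\sqrt{n-k}
\bigg)^{\frac1{2q+1}}\sigma_{k+1}(C).\label{eps2}
\end{align}
For $\alpha=0$ we have $\sigma_j(C)=\sigma_j(X)$. For
$\alpha=|\lambda_n(X)|$ the matrix $C$ is PSD, so
$\sigma_j(C)=\lambda_j(X)+\alpha$. In these two cases $\eps_1$ and
$\eps_2$ are exactly the quantities in Corollary~1 and Proposition~2
of~\cite{JA}, respectively.

\begin{thm}\label{thm:main}
Consider $X\in\Sym_n$, $\alpha\ge0$, and integers $k,l\ge2$ with
$k+l\le n$. The output of Alg.~\ref{alg} satisfies
\begin{align}
\E[\|X_+-\hat X_+\|_2]&\le\sqrt2\,\eps_1&&\text{for }q=0,
\label{ineq:exp frob}\\
\E[\|X_+-\hat X_+\|_\infty]&\le\min\{\tfrac32\eps_2,\ \sigma_1(X)\}
&&\text{for all }q\ge0.\label{ineq:exp spec}
\end{align}
\end{thm}
\begin{proof}
The range finder bound of~\cite{HMT} (Theorem~\ref{thm:HMT} in the
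Appendix) states that $\E[\|P^\perp C\|_2]\le\eps_1$ for $q=0$ and
$\E[\|P^\perp C\|_\infty]\le\eps_2$ for all $q$. Combine this with
Proposition~\ref{prop:main}. The bound $\sigma_1(X)$ holds because $X_+$
and $\hat X_+$ both lie between $0$ and $\sigma_1(X)I$ in the order
$\preceq$.
\end{proof}

Thus, in either norm, projecting costs only a constant factor over finding
the range. Since $\alpha\ge0$ is arbitrary, Theorem~\ref{thm:main} also
applies when $\alpha$ is only an estimate of $|\lambda_n(X)|$, fixed
before $\Omega$ is drawn.

Ineq.~\eqref{ineq:exp frob} is the Frobenius norm bound of~\cite{JA}. For
$X\ne0$, the spectral norm bound stated there is
\begin{align}\label{ineq:JA}
\E[\|X_+-\hat X_+\|_\infty]\le
\min\big\{(1+\sqrt n)\eps_2,\ \kappa\eps_2+h(\eps_2)\big\},
\end{align}
where
\begin{align*}
\kappa:=1+\frac4\pi+\frac2\pi\log(2\sigma_1(X)),\qquad
h(t):=\frac1\pi\min\{e^{-1},\sqrt{2t}\}.
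\end{align*}
The derivation in~\cite{JA} multiplies an inequality by $\kappa$, and so
tacitly assumes $\kappa\ge0$, that is,
$\sigma_1(X)\ge\frac12e^{-2-\pi/2}\approx0.014$. Without some such
condition Ineq.~\eqref{ineq:JA} is false (see Counterexample~\ref{cex}).
We next check that Theorem~\ref{thm:main} implies it under this
assumption, and implies a corrected form with no assumption.

\begin{cor}\label{cor:JA}
Consider the setting of Theorem~\ref{thm:main} with $X\ne0$.
Ineq.~\eqref{ineq:JA} always holds with $\max\{\kappa,0\}$ in place of
$\kappa$. It holds as written if $\kappa\ge0$ or if
$\eps_2\le\sigma_1(X)$.
\end{cor}
\begin{proof}
Let $t:=\min\{\eps_2,\sigma_1(X)\}$. By Ineq.~\eqref{ineq:exp spec} the
expected error is at most $\frac32t\le(1+\sqrt n)\eps_2$. The case $t=0$
is trivial, so let $t>0$. Applying $\log y\le y/e$ at $y=1/x$ and
$y=1/\sqrt x$ shows that $-x\log x\le\min\{e^{-1},\sqrt x\}$. With $x=2t$
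this gives
\begin{align*}
\kappa t+h(t)\ge
\Big(1+\frac4\pi+\frac2\pi\log\frac{\sigma_1(X)}{t}\Big)t\ge\frac32t.
\end{align*}
The left hand side is at most $\max\{\kappa,0\}\eps_2+h(\eps_2)$, and it
equals $\kappa\eps_2+h(\eps_2)$ when $\eps_2\le\sigma_1(X)$.
\end{proof}

\section{PSD Projection Examples}

We give two examples that can be checked by hand. The first shows that
Ineq.~\eqref{ineq:JA} does need correcting. The second shows that there is
little room to improve the constants in Proposition~\ref{prop:main}.

\begin{cex}\label{cex}
Consider $X=I/100$ with $n=10^4$, $k=l=2$ and $q=0$. Then $\kappa<-0.2$.
For both the vanilla and the scaled algorithm,
$\eps_2\ge e\sqrt{n-2}/100>2.7$. Hence
$\kappa\eps_2+h(\eps_2)<-0.54+1/(\pi e)<0$, and the right hand side of
Ineq.~\eqref{ineq:JA} is negative.
\end{cex}

\begin{ex}
Consider $\alpha=0$, $Q=[1,0]^\top$ and, for $\beta>0$, the PSD matrix
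\begin{align*}
X=\begin{bmatrix}1/\beta&1\\1&\beta\end{bmatrix},\qquad\text{for which }
X_+-\hat X_+=\begin{bmatrix}0&1\\1&\beta\end{bmatrix}.
\end{align*}
The residual is $\|P^\perp X\|=\sqrt{1+\beta^2}$ in both norms. The
Frobenius error is $\sqrt{2+\beta^2}$, so letting $\beta\to0$ shows that
$\sqrt2$ is optimal in Ineq.~\eqref{ineq:det frob}. At $\beta=1/\sqrt2$
the spectral error is $\sqrt2$, so the optimal constant in
Ineq.~\eqref{ineq:det spec} lies between $2/\sqrt3$ and $3/2$.
\end{ex}

\section{Conclusion}

We have derived the error bounds for both randomized PSD projections
of~\cite{JA} from one elementary proposition. Because the proof compares
$X$ with its own compression, rather than with an arbitrary nearby matrix,
it avoids Kato's inequality along with the dimensional and logarithmic
factors. We have not determined the optimal constant in the spectral norm.

\section{Appendix}

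The following published bound does not involve PSD projection, and is
quoted without proof in~\cite{JA}. For completeness we include a condensed
version of the argument of~\cite{HMT}.

\begin{thm}[Theorem~10.5 and Corollary~10.10 of~\cite{HMT}]\label{thm:HMT}
Consider $C$ and $Q$ from Alg.~\ref{alg}, and $\eps_1,\eps_2$ from
Eqs~\eqref{eps1} and~\eqref{eps2}. Then
$\E[\|P^\perp C\|_\infty]\le\eps_2$. If $q=0$, then also
$\E[\|P^\perp C\|_2]\le\eps_1$.
\end{thm}
\begin{proof}
We use four standard moment formulas~\cite[Propositions~10.1
and~10.2]{HMT}. For fixed $U,V$ and standard Gaussian matrices $G$ and
$H$, where $H$ is $k\times(k+l)$ with $k,l\ge2$,
\begin{gather*}
\E[\|UGV\|_2^2]=\|U\|_2^2\|V\|_2^2,\\
\E[\|UGV\|_\infty]\le\|U\|_\infty\|V\|_2+\|U\|_2\|V\|_\infty,\\
\E[\|H^\dagger\|_2^2]=\frac{k}{l-1},\qquad
\E[\|H^\dagger\|_\infty]\le\frac{e\sqrt{k+l}}{l}.
\end{gather*}
Let $m:=2q+1$. By the rotation invariance of $\Omega$ we may work in an
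eigenbasis of $C$ and write $C^m=\diag(D_1,D_2)$, where $D_1$ holds the
$k$ eigenvalues of largest modulus. Let $\Omega_1$ consist of the first
$k$ rows of $\Omega$ and $\Omega_2$ of the rest. Almost surely
$\Omega_1\Omega_1^\dagger=I$. Since $P^\perp C^m\Omega=0$,
\begin{align*}
P^\perp C^m=P^\perp C^m\big(I-\Omega\,[\,\Omega_1^\dagger\ \ 0\,]\big)
=P^\perp\begin{bmatrix}0&0\\-D_2\Omega_2\Omega_1^\dagger&D_2\end{bmatrix},
\end{align*}
and so
$\|P^\perp C^m\|^2\le\|D_2\|^2+\|D_2\Omega_2\Omega_1^\dagger\|^2$.

We average first over $\Omega_2$ and then over $\Omega_1$. In the
Frobenius norm with $m=1$ this gives
$\E[\|P^\perp C\|_2^2]\le\eps_1^2$. In the spectral norm, using
$\sqrt{a^2+b^2}\le a+b$, $\|D_2\|_\infty=\sigma_{k+1}(C)^m$ and
$\|D_2\|_2\le\sqrt{n-k}\,\|D_2\|_\infty$, it gives
$\E[\|P^\perp C^m\|_\infty]\le\eps_2^m$. For each unit vector $x$ in the
range of $P^\perp$, Jensen's inequality gives
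$(x^\top C^2x)^m\le x^\top C^{2m}x$, and hence
$\|P^\perp C\|_\infty^m\le\|P^\perp C^m\|_\infty$. Both claims now follow
from $\E[Z]\le(\E[Z^p])^{1/p}$ for $Z\ge0$ and $p\ge1$.
\end{proof}

\end{document}
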